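\documentclass[11pt]{article}
\usepackage{amsthm,amsmath}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Bayesian predictive densities for linear regression models
under $D_1$ loss: a short proof of domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns prediction in the normal linear model with unknown
variance, under the $\alpha$-divergence with $\alpha=1$.
Maruyama and Strawderman (2012) found generalized Bayes predictive densities
that dominate the best equivariant one in every dimension.
We give a short, self-contained proof of their theorem.
The risk difference is bounded by a weighted mean of one convex function on
$[0,1]$, so only the two endpoint values need to be checked.
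The same argument enlarges the range of the shrinkage parameter and covers
the case of one residual degree of freedom.
We also show that one of our two conditions is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that we observe $y$ and wish to predict an independent vector
$\tilde{y}$, where
\begin{equation}\label{model}
 y\sim N_n(X\beta,\sigma^2I_n),\qquad
 \tilde{y}\sim N_m(\tilde{X}\beta,\sigma^2I_m).
\end{equation}
The known matrices $X$ and $\tilde{X}$ have $k<n$ columns and full rank,
and both $\beta$ and $\sigma^2$ are unknown.
An estimate $\hat{p}$ of the density $p$ of $\tilde{y}$ incurs the loss
\begin{equation}\label{D1}
 D_1\{\hat{p},p\}=\int \hat{p}(\tilde{y};y)
 \log\frac{\hat{p}(\tilde{y};y)}{p(\tilde{y}|\beta,\sigma^2)}\,d\tilde{y},
\end{equation}
and its risk is the expectation of \eqref{D1} over $y$.
This loss is the member $\alpha=1$ of the $\alpha$-divergence family.
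The member $\alpha=-1$ is the usual Kullback--Leibler loss.

For $\alpha=-1$ and dimension at least three, shrinkage priors were shown to
improve on the best equivariant density by \cite{Komaki-2001} and
\cite{George-etal-2006} for known variance, and by \cite{Kato-2009} for
unknown variance.
For $\alpha=1$, \citet[Theorem 4.1]{MS-2012} obtained generalized Bayes
improvements with no restriction on the dimension or the design.
That theorem is our subject.
The estimators involved originate in \cite{MS-2005,MS-2006}.
Among later papers, \cite{Yuasa-Kubokawa-2021} treat the analogous
simultaneous estimation of a mean matrix and a covariance matrix by unbiased
risk estimation, in a model whose rows have a common covariance.
\cite{Maruyama-2026} treats the variance estimator alone, using a Poisson
mixture and a sign change argument.
We know of no proof of the full theorem other than the original one.

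That proof bounds the risks for the mean and for the variance separately.
For the mean it imports a risk formula for general shrinkage functions from
\cite{MS-2005}, specializes it, and checks the sign of a rational function
in order to bound a ratio of quadratic forms.
The two bounds are then put over a cubic denominator, and each of the three
coefficients of the numerator gives a condition.

Our proof rests on the same two classical integration by parts identities,
those of \cite{Stein-1981} and \cite{Efron-Morris-1976}.
Two observations remove most of the remaining work.
\begin{description}
\item[Bounding the loss first.]
A pointwise bound merges the quadratic term of the loss for the mean with
the linear term of the loss for the variance.
Each identity is then applied once, and neither a general risk formula nor a
sign check is needed.
\item[Convexity.]
The resulting bound, divided by the shrinkage factor, is a convex function
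of that factor. It is enough to evaluate it at no shrinkage and at maximal
shrinkage, without expanding it.
\end{description}

Section \ref{sec:canonical} sets up the canonical form, and
Section \ref{sec:density} recalls the priors and their Bayes rules.
Section \ref{sec:main} states the domination theorem and discusses its
sharpness. Some final comments are in Section \ref{sec:cr}.
The proofs are collected in the Appendix. The proof of the domination
theorem is Appendix \ref{app:main}, which does not depend on the other two.

\section{The canonical form}
\label{sec:canonical}
We use the canonical form of \cite{MS-2012}, which can be reached as follows.
Put
\[
 r=n-k\geq 1,\qquad l=\min(k,m),\qquad \eta=\sigma^{-2}.
\]
Take a singular value decomposition $\tilde{X}(X'X)^{-1/2}=QD^{1/2}P'$, where
$Q'Q=P'P=I_l$ and $D=\mathrm{diag}(d_1,\dots,d_l)$ with all $d_i>0$.
Complete $P$ to an orthogonal matrix $(P,P_*)$.
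With $Z=(X'X)^{-1/2}X'y$, let $V=D^{1/2}P'Z$ and $V_*=P_*'Z$, and let $S$ be
the residual sum of squares. These statistics are independent and jointly
sufficient, and
\begin{equation}\label{canonical}
 V\sim N_l(\theta,\sigma^2D),\quad V_*\sim N_{k-l}(\mu,\sigma^2I),\quad
 S\sim\sigma^2\chi^2_r,\quad \tilde{y}\sim N_m(Q\theta,\sigma^2I_m),
\end{equation}
where $\theta=E[V]$ and $\mu=E[V_*]$.
If $l=k$, all terms containing $V_*$ or $\mu$ are omitted.

For a normal predictive density $N_m(Q\hat{\theta},\hat{\sigma}^2I_m)$,
the loss \eqref{D1} is the divergence between two normal laws, namely
\begin{equation}\label{loss}
 \frac{\|\hat{\theta}-\theta\|^2}{2\sigma^2}
 +\frac{m}{2}\left(\frac{\hat{\sigma}^2}{\sigma^2}
 -\log\frac{\hat{\sigma}^2}{\sigma^2}-1\right).
\end{equation}
The best equivariant density corresponds to the unbiased pair $(V,S/r)$,
whose risk is finite and constant.

\section{The generalized Bayes predictive densities}
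\label{sec:density}
Fix $C=\mathrm{diag}(c_1,\dots,c_l)$ with all $c_i\geq1$, and fix
$\gamma\geq1$ and $a>-k/2-1$. For $\alpha=1$, the prior of \cite{MS-2012} is
\begin{equation}\label{prior}
\begin{split}
 \theta|\eta,\lambda&\sim N_l\bigl(0,\eta^{-1}D(C/\lambda-I)\bigr),\\
 \mu|\eta,\lambda&\sim N_{k-l}\bigl(0,\eta^{-1}(\gamma/\lambda-1)I\bigr),\\
 \pi(\eta,\lambda)&\propto\eta^a\lambda^a(1-\lambda)^{r/2-1},
 \qquad \eta>0,\ 0<\lambda<1,
\end{split}
\end{equation}
with $\theta$ and $\mu$ conditionally independent. Define
\begin{equation}\label{def-h}
 \nu=\frac{k+2a+2}{r},\qquad
 W=\frac{V'C^{-1}D^{-1}V+\|V_*\|^2/\gamma}{S},\qquad
 h=\frac{\nu}{\nu+1+W}.
\end{equation}
As $a$ varies, $\nu$ takes every positive value.

\begin{thm}[\citealp{MS-2012}, Theorem 3.2]\label{thm:bayes}
Under $D_1$ loss, the prior \eqref{prior} has the generalized Bayes rule
$N_m(Q\hat{\theta}_{\nu,C},\hat{\sigma}^2_{\nu,C}I_m)$, where
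\begin{equation}\label{estimators}
 \hat{\theta}_{\nu,C}=(I-hC^{-1})V,\qquad
 \hat{\sigma}^2_{\nu,C}=(1-h)\frac{S}{r}.
\end{equation}
\end{thm}
\begin{proof}
A direct derivation is given in Appendix \ref{app:bayes}.
\end{proof}

\section{Improved predictive densities under $D_1$}
\label{sec:main}
Write
\[
 T=\sum_{i=1}^l\frac{d_i}{c_i},\qquad M=\max_{1\leq i\leq l}\frac{d_i}{c_i}.
\]
Theorem 4.1 of \cite{MS-2012} asserts that \eqref{estimators} dominates
$(V,S/r)$ when $0<\nu\leq\min(\nu_1,\nu_2,\nu_3)$, where
\[
 \nu_1=\frac{2(T-2M+m/r)}{(r+2)M+m/2},\qquad
 \nu_2=\frac{4(T-M)+2m/r}{(r-2)M+m},\qquad
 \nu_3=\frac{4T}{m}.
\]
We prove it in the following stronger form.

\begin{thm}\label{thm:main}
Suppose that $\nu>0$ satisfies
\begin{equation}\label{cond-1}
 \nu\leq\nu_*=\frac{2(T-2M+m/r)}{(r+2)M}
\end{equation}
and
\begin{equation}\label{cond-0}
 \left(1+\frac1\nu\right)\log(1+\nu)\leq1+\frac{2T}{m}.
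\end{equation}
Then, under the loss \eqref{loss}, the pair
$(\hat{\theta}_{\nu,C},\hat{\sigma}^2_{\nu,C})$ has strictly smaller risk
than $(V,S/r)$ at every $(\theta,\mu,\sigma^2)$.
Both conditions hold if $0<\nu\leq\min(\nu_1,\nu_3)$, and in particular if
$0<\nu\leq\min(\nu_1,\nu_2,\nu_3)$.
\end{thm}
\begin{proof}
This is proved in Appendix \ref{app:main}.
\end{proof}

As \cite{MS-2012} observed, multiplying $C$ by a large constant makes
$T-2M+m/r$ positive. The theorem then applies to all small $\nu$, whatever
the values of $n$, $k$ and $m$.

Condition \eqref{cond-0} comes from the endpoint $W=0$, and condition
\eqref{cond-1} from the endpoint $W=\infty$. The latter cannot be weakened.

\begin{proposition}\label{prop:sharp}
If $\nu>0$ and $(\hat{\theta}_{\nu,C},\hat{\sigma}^2_{\nu,C})$ dominates
$(V,S/r)$, then $\nu\leq\nu_*$. When $m\leq2rM$, the converse also holds.
\end{proposition}
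\begin{proof}
This is proved in Appendix \ref{app:sharp}.
\end{proof}

For example, let $m\geq k$, let $X$ consist of $N\geq2$ stacked copies of
$\tilde{X}$, and take $C=I$. Then $n=mN$, $M=1/N$ and $T=k/N$.
The inequality $m\leq2rM$ reads $n\geq2k$, which is true.
So domination holds exactly when
\[
 0<\nu\leq\frac{2(k-1+k/r)}{r+2}.
\]
The bound $\nu_1$ has the same numerator, with denominator $r+2+n/2$.

\begin{remark}
The gain in range comes from relaxing $\nu_1$ and $\nu_3$.
The bound $\nu_2$ was already redundant: clearing denominators in
$\nu\leq\nu_1$ and $\nu\leq\nu_3$ and adding gives
$\nu\{(r+2)M+m\}\leq4(T-M)+2m/r$.
\end{remark}

\begin{remark}
The sign check in the original proof is stated for $r\geq2$.
With $t=W/(\nu+1+W)$, the function being checked equals
$t\{4+\nu(r-2+4t)\}$, which is negative for small $t>0$ if $r=1$ and $\nu>4$.
The hypotheses allow this case. For instance, $r=1$, $l=m=10$ and
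$d_i/c_i\equiv2$ give $\min(\nu_1,\nu_2,\nu_3)=52/11$.
Our proof has no such step and treats all $r\geq1$ alike.
\end{remark}

\section{Concluding remarks}
\label{sec:cr}
We have reduced the domination theorem of \cite{MS-2012} to two values of a
convex function. The value at $W=\infty$ also shows why no condition on the
dimension appears. When all $d_i/c_i$ are equal, $\nu_*$ is the James--Stein
bound $2(l-2)/(r+2)$ plus the term $2m/\{r(r+2)M\}$.
This extra term is the gain from shrinking the variance estimate, and it can
make $\nu_*$ positive even for $l=1$ or $2$.

We do not claim that \eqref{cond-0} is necessary, so the exact range of
$\nu$ is left undetermined when \eqref{cond-0} is the more restrictive
condition. The argument relies on the form \eqref{loss} of the loss and does
not address $-1\leq\alpha<1$. For low-dimensional results with $\alpha=-1$,
see \cite{Boisbunon-Maruyama-2014}.

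\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:bayes}}
\label{app:bayes}
Given $(\eta,\lambda)$, the vectors $V$ and $V_*$ are independent centered
normal with covariances $(\eta\lambda)^{-1}CD$ and
$(\eta\lambda)^{-1}\gamma I$. Given the data as well, $\theta$ is normal with
mean $(I-\lambda C^{-1})V$ and covariance $\eta^{-1}D(I-\lambda C^{-1})$.
Since $k/2+a=\nu r/2-1$, the posterior of $(\eta,\lambda)$ is proportional to
\[
 (\eta\lambda)^{\nu r/2-1}\eta^{r/2}(1-\lambda)^{r/2-1}
 e^{-\eta S(1+\lambda W)/2}\,d\eta\,d\lambda.
\]
Make the usual beta--gamma substitution $x=\eta\lambda$, $z=\eta(1-\lambda)$,
for which $dx\,dz=\eta\,d\eta\,d\lambda$. The last display becomes
\[
 x^{\nu r/2-1}e^{-xS(1+W)/2}\cdot z^{r/2-1}e^{-zS/2}\,dx\,dz,\qquad x,z>0.
\]
Thus $x$ and $z$ are independent gamma variables. Writing $E_\pi$ for
posterior expectation, we have $E_\pi[x]=\nu r/\{S(1+W)\}$ and
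$E_\pi[z]=r/S$. As $\eta=x+z$, it follows that $E_\pi[x]/E_\pi[\eta]=h$, and so
\[
 \frac{E_\pi[\eta\theta]}{E_\pi[\eta]}=(I-hC^{-1})V=\hat{\theta}_{\nu,C},
 \qquad
 \frac{1}{E_\pi[\eta]}=\frac{1-h}{E_\pi[z]}=\hat{\sigma}^2_{\nu,C}.
\]
Both $E_\pi|\log\eta|$ and $E_\pi[\eta\|\theta\|^2]$ are finite.
Hence, up to a finite constant, $E_\pi[\log p(\tilde{y}|\theta,\eta)]$ equals
$\log q(\tilde{y})$, where $q$ is the density of
$N_m(Q\hat{\theta}_{\nu,C},\hat{\sigma}^2_{\nu,C}I_m)$.
The posterior expected loss of $\hat{p}$ is therefore
$\int\hat{p}\log(\hat{p}/q)$ plus a constant, which is smallest at
$\hat{p}=q$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
We use the identities of \cite{Stein-1981} and \cite{Efron-Morris-1976}.
For continuously differentiable $u$,
\begin{align}
 E[(Y-\xi)u(Y)]&=d\,E[u'(Y)], & Y&\sim N(\xi,d),\label{stein}\\
 E[Su(S)]&=E[ru(S)+2Su'(S)], & S&\sim\chi^2_r,\label{chisq}
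\end{align}
provided that $u'$ is bounded in \eqref{stein}, and that $u(s)$ and $su'(s)$
are bounded on $(0,\infty)$ in \eqref{chisq}.
Each is one integration by parts.

By scale invariance we may take $\sigma^2=1$.
Let $t=W/(\nu+1+W)$, which is increasing in $W$ and lies in $(0,1)$ almost
surely. With a dot denoting differentiation in $W$, the definitions
\eqref{def-h} give
\begin{equation}\label{facts}
 Wh=\nu t,\qquad W\dot{h}=-th,\qquad \|C^{-1}V\|^2\leq MSW.
\end{equation}
The functions $h$, $t$, $W\dot{h}$ and $W\dot{t}$ are bounded, which
justifies the uses of \eqref{stein} and \eqref{chisq} below.

Let $\Delta$ be twice the loss of \eqref{estimators} minus twice the loss of
$(V,S/r)$, and put $g=h(\nu Mt-m/r)$. By \eqref{facts},
\begin{equation}\label{pointwise}
\begin{split}
 \Delta&=h^2\|C^{-1}V\|^2-\frac{m}{r}hS-2h(V-\theta)'C^{-1}V-m\log(1-h)\\
 &\leq Sg-2h(V-\theta)'C^{-1}V-m\log(1-h).
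\end{split}
\end{equation}
We have $S\,\partial W/\partial S=-W$ and
$W\dot{g}=-tg+\nu MhW\dot{t}\geq-tg$. So \eqref{chisq}, applied with
$(V,V_*)$ fixed, gives
\begin{equation}\label{step-S}
 E[Sg]=E[rg-2W\dot{g}]\leq E[(r+2t)g].
\end{equation}
We also have $\partial W/\partial V_i=2V_i/(c_id_iS)$ and $\dot{h}<0$.
So \eqref{stein}, applied to each coordinate of $V$, gives
\begin{equation}\label{step-V}
 E[h(V-\theta)'C^{-1}V]=E\bigl[Th+2\dot{h}\,\|C^{-1}V\|^2/S\bigr]
 \geq E[h(T-2Mt)].
\end{equation}
Since $h=\nu(1-t)/(1+\nu)$, the last three displays yield
$E[\Delta]\leq E[hf(t)]$, where
\begin{equation}\label{def-f}
 f(t)=(r+2t)\Bigl(\nu Mt-\frac{m}{r}\Bigr)+4Mt-2T
 +m\,G\Bigl(\frac{\nu(1-t)}{1+\nu}\Bigr)
\end{equation}
and $G(x)=-x^{-1}\log(1-x)=\sum_{j\geq0}x^j/(j+1)$, with $G(0)=1$.

The series shows that $G$ is convex on $[0,1)$, and the rest of $f$ is a
quadratic with leading coefficient $2\nu M>0$.
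Thus $f$ is strictly convex on $[0,1]$. Its endpoint values are
\[
 f(1)=(r+2)M(\nu-\nu_*),\qquad
 f(0)=m\Bigl(1+\frac1\nu\Bigr)\log(1+\nu)-m-2T,
\]
and these are nonpositive by \eqref{cond-1} and \eqref{cond-0}.
Hence $f<0$ on $(0,1)$, and $E[\Delta]<0$.

Finally, let $0<\nu\leq\min(\nu_1,\nu_3)$. Then $\nu_*$ has the same positive
numerator as $\nu_1$ and a smaller denominator, so \eqref{cond-1} holds.
As in \cite{MS-2012}, comparison with a geometric series gives
$G(x)\leq1+x/\{2(1-x)\}$. At $x=\nu/(1+\nu)$ this bounds the left side of
\eqref{cond-0} by $1+\nu/2\leq1+2T/m$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}
Keep the notation of Appendix \ref{app:main}.
The ratio $\rho=\|C^{-1}V\|^2/(SW)$ lies in $[0,M]$ and does not depend on
$S$. Replace $M$ by $\rho$ in \eqref{pointwise}--\eqref{def-f}, including in
$g$, and write $f_\rho$ for the resulting function \eqref{def-f}.
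Then \eqref{pointwise} and \eqref{step-V} become equalities.
Keeping the term in $W\dot{t}=t(1-t)$ that was dropped in \eqref{step-S}, we get
\[
 E[\Delta]=E[hB],\qquad B=f_\rho(t)-2\nu\rho\,t(1-t).
\]
Here $|B|$ is bounded by a constant that does not depend on $(\theta,\mu)$.

Choose $j$ with $d_j/c_j=M$, and take $\mu=0$ and $\theta=xe_j$, where $e_j$
is the $j$th unit vector. Write $V=xe_j+\varepsilon$, so that the law of
$(\varepsilon,V_*,S)$ does not depend on $x$. As $x\to\infty$, almost surely
\[
 t\to1,\qquad \rho\to M,\qquad B\to f(1),\qquad x^2h\to\nu c_jd_jS.
\]
Because $h<1$ and $V_j^2h\leq c_jd_jSWh\leq\nu c_jd_jS$, we have the
integrable bound
\[
 x^2h\leq2V_j^2h+2\varepsilon_j^2h\leq2\nu c_jd_jS+2\varepsilon_j^2.
\]
By dominated convergence,
\[
 \lim_{x\to\infty}x^2E[\Delta]=\nu rc_jd_j\,(r+2)M(\nu-\nu_*).
\]
If $\nu>\nu_*$, the risk difference is therefore positive for large $x$, and
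domination fails.

Conversely, suppose that $m\leq2rM$ and $0<\nu\leq\nu_*$. Then
$\nu\leq2T/\{(r+2)M\}<4T/m$. This implies \eqref{cond-0}, as at the end of
Appendix \ref{app:main}, and Theorem \ref{thm:main} applies. \qed

\end{document}
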